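\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\pop}{\pi_{\mathrm{op}}}
\allowdisplaybreaks

\title{Online Robust Control with Convex Costs of Quadratic Growth:
$N$-Step Preview Attains the Oracle Gain up to $\Theta(1/N^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a known linear system whose controller sees its time varying
costs and its disturbances only $N$ steps ahead. Performance is measured by
the disturbance gain, the worst-case ratio of total cost to disturbance
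energy. Muthirayan, Kalathil and Khargonekar proved that a receding horizon
policy which replans every $N/2$ steps has gain at most
$(2/\beta+\mathcal O(1/N))\og^2$ when $N>4/\beta^3$. Here $\og^2$ is the gain
of an oracle and $1/\beta$ measures the variability of the costs. We sharpen
this result for convex costs that grow at least quadratically in the state,
assuming that the oracle bound holds on every time window and for every
disturbance. The gain of the same policy then exceeds the oracle gain by only
$\mathcal O(1/N^2)$. Neither smoothness nor strong convexity is needed. When
the state is measured by its squared norm, the gain is at most
$(1+\mathcal O(1/(\beta N)^2))\og^2$ for all $N\ge 80/\beta$, and for
$\beta\le1/80$ no online policy improves the order of this excess in either
$\beta$ or $N$. We also show that the excess can be of order $1/N$ without a
uniform growth constant, and that the $1/N^2$ rate is impossible for the
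competitive ratio on our class of costs.
\end{abstract}

\section{Introduction}

A controller usually has to act before it knows what the environment will do.
Robust control handles this by bounding the cost in terms of the energy of the
disturbance, and for linear systems with known quadratic costs the best such
bound is given by $\mathcal H_\infty$ theory \cite{dgkf,hsk}. Online control
allows the costs themselves to be general and to be revealed over time, and it
asks for guarantees over a finite horizon \cite{agarwal}. In many applications
a short forecast of the costs and disturbances is also available.

Muthirayan, Kalathil and Khargonekar \cite{mkk} combined these features. Their
controller has a preview of $N$ steps, and its disturbance gain is compared
with the gain $\og^2$ of an oracle that knows the whole future. They proposed a
variant $\pop$ of Receding Horizon Control (RHC) that plans for $N$ steps and
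executes half of each plan. Their main theorem bounds its gain by
$(2/\beta+\mathcal O(1/N))\og^2$ for $N>4/\beta^3$, where $\beta<1$ is a
constant of the system. This bound stays a factor $2/\beta$ above the oracle
however long the preview is. Two questions remain. \emph{Does the gain of
$\pop$ approach the gain of the oracle? If so, how fast, and can another
policy be faster?} We answer them for convex costs of quadratic growth.

\subsection{Main Contribution}

Suppose that the costs are convex and at least $\mu\norm{x}^2$, that the
oracle bound holds on all windows and for all disturbances, and that the
initial state has zero cost. Let $\gamma_*^2\le\og^2$ be the exact oracle gain
of the instance over the full horizon, and let $g=\max\{1,\og^2/\mu\}$. For
$N\ge\max\{55/\beta,20\sqrt g\}$ and every horizon $T$, we prove that
\[
J(\pop)\le\Big(\gamma_*^2+\mathcal O\big(g/N^2\big)\,\og^2\Big)
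\sum_{t=1}^T\norm{w_t}^2 .
\]
Thus the factor $2/\beta$ disappears, and the remainder falls from $1/N$ to
$1/N^2$. If the state measure that defines $\beta$ is $\norm x^2$, then $g$
can be replaced by $1/\beta^2$ and the preview $N\ge80/\beta$ suffices. In
that case, for $\beta\le1/80$, we prove a matching lower bound of order
$1/(\beta N)^2$ for all online policies, including randomized ones.

The proof works with the costates of consecutive plans. The loss caused by
replanning is controlled by the disagreement between these costates. A large
disagreement, however, shows how to perturb the disturbance so as to raise the
oracle's cost relative to the disturbance energy, and the oracle bound limits
this. The disagreement is therefore small whenever the policy pays more than
the oracle bound. This gives the second factor of $1/N$.

Our hypotheses are stronger than those of \cite{mkk}, and we make no claim for
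non-convex costs. Our absolute constants are explicit but large, so the bound
of \cite{mkk} can be the better one for short previews.

\subsection{Comparison to Relevant Literature}

The closest results are \cite{mkk} and its predecessor for nonlinear systems
\cite{mk}. Both leave a constant factor between the online gain and the oracle
gain. For a fixed quadratic cost, Liu and Seiler \cite{liu} show that the
optimal $\mathcal H_\infty$ level with preview converges to the non-causal
level. For smooth and strongly convex costs with uniformly controllable
dynamics, Lin et al.\ \cite{lin21} obtain a competitive ratio that tends to
one exponentially in $N$. This implies exponential convergence of the gain on
that smaller class, where we do not improve the rate.

Our costs may have kinks and flat directions. For such costs, the guarantees
from online optimization with switching costs are competitive ratios
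$1+\mathcal O(1/N)$ \cite{afhc,lgw}. The competitive ratio on our class is in
fact $1+\Omega(1/N)$ (Remark~\ref{rem:cr}). So our theorem cannot be obtained
by first bounding the competitive ratio.

\subsection{Notations}

We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and
inner product. For sequences, $\norm{w}^2=\sum_t\norm{w_t}^2$ and
$\ip{v}{w}=\sum_t\ip{v_t}{w_t}$. The sets $[s,t]$ and $[s,t)$ are intervals of
integers, and $|R|$ is the size of a set $R$. The subdifferential of a convex
function $f$ is $\partial f$. The symbol $\mathcal O$ in our results hides
absolute constants only.

\section{Problem Preliminaries}

The state $x_t\in\mathbb R^n$ evolves under the input $u_t\in\mathbb R^m$ and
the disturbance $w_t\in\mathbb R^n$ according to
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in[1,T]. \label{eq:dyn}
\end{equation}
The matrices $A$ and $B$ are known. A policy with preview $N$ chooses $u_t$
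from the past, the state $x_t$, and the cost functions $c_k$ and disturbances
$w_k$ with $k\le t+N-1$. Its total cost is $J(\pi)=\sum_{t=1}^Tc_t(x_t,u_t)$.
The oracle cost on a window $[s,e]$, for an initial state $x$ and a
disturbance sequence $v$, is
\[
V_{s,e}(x,v)=\min_{u_s,\dots,u_e}\Big\{\sum_{t=s}^ec_t(y_t,u_t):\
y_s=x,\ \ y_{t+1}=Ay_t+Bu_t+v_t\Big\}.
\]

\begin{assumption}[System]\label{as:sys}
There are a function $\sigma:\mathbb R^n\to[0,\infty)$ and constants
$\ua,\oa,\og>0$ such that (i) $c_t(x,u)\ge\ua\sigma(x)$ for all $t,x,u$, and
(ii) for all $1\le s\le e\le T$ and all $x,v$, the minimum above is attained
and
\[
V_{s,e}(x,v)\le\oa\sigma(x)+\og^2\sum_{t=s}^e\norm{v_t}^2 .
\]
\end{assumption}

This is the system assumption of \cite{mkk}, with the following difference.
There the bound is written for windows of length $N$, and the disturbances are
taken from a compact set. We require it for windows of every length and for
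all $v$, so that $\og^2$ is a gain of the oracle in the usual sense. In return,
the actual disturbances need not be bounded.

\begin{assumption}[Cost]\label{as:cost}
Each $c_t:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ is convex, and there is
$\mu>0$ with $c_t(x,u)\ge\mu\norm x^2$ for all $t,x,u$.
\end{assumption}

If $\sigma(x)=\norm x^2$, the growth condition holds with $\mu=\ua$, and
Assumption~\ref{as:cost} only adds convexity. We set
\[
\beta=\ua/\oa,\qquad g=\max\{1,\og^2/\mu\}.
\]
Since $\max\{\mu\norm x^2,\ua\sigma(x)\}\le V_{t,t}(x,0)\le\oa\sigma(x)$, we
have $\beta\le1$. When $\sigma(x_1)=0$, the exact oracle gain of the instance
is
\[
\gamma_*^2=\sup_{v\ne0}\frac{V_{1,T}(x_1,v)}{\norm v^2}\le\og^2 .
\]
No policy has a disturbance gain below $\gamma_*^2$, whatever its preview.

\subsection{Relation to the $\mathcal H_\infty$ Problem}

For quadratic costs, $\gamma_*$ is the finite horizon non-causal
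$\mathcal H_\infty$ level. If these costs are known in advance, the best level
for a given disturbance preview can be found from Riccati equations
\cite{hsk,tadmor}. An extension of $\mathcal H_\infty$ synthesis to certain
known convex penalties is given in \cite{bregman}. In our setting the costs
beyond the preview are unknown. The policy below also uses none of $\sigma$,
$\beta$, $\mu$, $\og$ and $\gamma_*$.

\section{Related Works}

\emph{Online Control with Predictions}: Dynamic regret bounds that decay
exponentially with the preview are known for quadratic costs \cite{yu,zhang}
and for smooth, strongly convex costs \cite{li,lin21}. These results rely on
the curvature of the costs. The only curvature that we use is that of the
disturbance energy.

\emph{Online Optimization with Predictions}: Averaging Fixed Horizon Control
\cite{afhc} and Committed Horizon Control \cite{chc} average several
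controllers, each of which commits to a plan for several steps. The policy
$\pop$ is one such controller, without the averaging. Averaging over the time
at which plans are joined is central to \cite{afhc,lgw}. We borrow this idea,
but only in the analysis.

\emph{Receding Horizon Control}: Stability and suboptimality of RHC without
terminal conditions, under a bound on the optimal cost, are studied in
\cite{grimm,gpsw,kzg}. A standard step there, also used in \cite{mkk}, is to
find a state of small measure along an optimal plan. We use this step for a
preliminary bound on the costates.

\section{Online Robust Control: Algorithm and Main Result}

Let $L=\lfloor N/2\rfloor$ and $t_i=(i-1)L+1$. At time $t_i$ the policy
computes an optimal plan for the next $2L$ steps, and then it executes the
first $L$ of them. For even $N$, Algorithm~\ref{alg} is the policy of
\cite{mkk} with overlap $M=N/2$. Ties between optimal plans may be broken
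arbitrarily.

\begin{algorithm}[h]
\caption{The policy $\pop$ of \cite{mkk}}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,\lceil T/L\rceil$}
\STATE Set $e_i=\min\{T,t_i+2L-1\}$. Read $x_{t_i}$ and $(c_t,w_t)$ for
$t\in[t_i,e_i]$.
\STATE Compute inputs $u^i_t$, $t\in[t_i,e_i]$, that attain
$V_{t_i,e_i}(x_{t_i},w)$.
\STATE Apply $u_t=u^i_t$ for $t_i\le t\le\min\{T,t_i+L-1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:sys} and~\ref{as:cost} hold and that
$\sigma(x_1)=0$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $N\ge\max\{55/\beta,\,20\sqrt g\}$, and
$\eta_N=\min\{18\sqrt g/N,\ 7000\,g/N^2\}$.
\item[(b)] $\sigma(x)=\norm x^2$, $N\ge80/\beta$, and
$\eta_N=\min\{70/(\beta N),\ 112000/(\beta N)^2\}$.
\end{enumerate}
Then, for every horizon $T$ and every disturbance sequence $w$,
\[
J(\pop)\le\big(\gamma_*^2+\rho(N)\og^2\big)\norm w^2
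\le(1+\rho(N))\,\og^2\norm w^2,\qquad \rho(N)=(1-\eta_N)^{-2}-1 .
\]
In particular, $\rho(N)=\mathcal O(g/N^2)$ in case (a), and
$\rho(N)=\mathcal O(1/(\beta N)^2)$ in case (b).
\end{theorem}

The next theorem shows that case (b) has the optimal order, and that case (a)
must depend on the growth constant.

\begin{theorem}\label{thm:lower}
In each case below there are a system with $n=2$, $m=1$ and $x_1=0$, a horizon
$T$, a sequence $w\neq0$ with $\norm{w_t}\le1$, and a finite family of cost
sequences with the following properties. All members of the family satisfy
Assumptions~\ref{as:sys} and~\ref{as:cost} with the same $\sigma$ and the same
constants. Every policy $\pi$ with preview $N$, possibly randomized, has
$\mathbb E J(\pi)\ge(1+\omega)\og^2\norm w^2$ on some member.
\begin{enumerate}
\item[(a)] For any $0<\beta\le1/80$ and $N\ge1/\beta$, this holds with
$\sigma(x)=\norm x^2$ and $\omega=1/(28800\,\beta^2N^2)$.
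\item[(b)] For any $N\ge2$, this holds with a positive definite quadratic
$\sigma$, $\beta=1/15$, $\og^2=4$, $\mu=1/(500N)$ and $\omega=1/(32N)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}, and
Theorem~\ref{thm:lower} in Section~\ref{sec:examples}.

\begin{remark}
Fix $\beta\le1/80$ and $N\ge80/\beta$, and consider all instances with convex
costs that satisfy Assumption~\ref{as:sys} with $\sigma(x)=\norm x^2$. By the
two theorems, the best factor over $\og^2$ that an online policy can guarantee
is $1+\Theta(1/(\beta N)^2)$. For small $\epsilon$, a preview of order
$1/(\beta\sqrt\epsilon)$ is therefore necessary and sufficient for the gain
$(1+\epsilon)\og^2$.
\end{remark}

\section{Detailed Analysis}\label{sec:analysis}

Theorem~\ref{thm:main} follows from a statement for an arbitrary initial
state. It says that $\pop$ inherits, up to a small error, any energy bound
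that the oracle satisfies.

\begin{theorem}\label{thm:general}
Suppose that Assumptions~\ref{as:sys} and~\ref{as:cost} hold. Let $b\ge0$ and
$0\le\gamma\le\og$ satisfy
\begin{equation}
V_{1,T}(x_1,v)\le b+\gamma^2\norm v^2\quad\text{for all }v. \label{eq:oracle}
\end{equation}
Let $h=\lceil1/\beta\rceil$ and $r=\lfloor(L-h)/4\rfloor$, and suppose that
$r>\sqrt{3g}$. Put $\eta=\min\{\sqrt{3g}/r,\ 70g/r^2\}$. Then, for every $w$,
\[
\sqrt{J(\pop)}\le\sqrt{b+\gamma^2\norm w^2}
+\frac{\eta}{1-\eta}\sqrt{b+\og^2\norm w^2}.
\]
In particular,
$J(\pop)\le(1-\eta)^{-2}\big(\oa\sigma(x_1)+\og^2\norm w^2\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Apart from \eqref{eq:oracle}, it
uses the bound in Assumption~\ref{as:sys}(ii) only on windows of length at
most $N$. To express the result through $\beta$ alone we need the following
lemma, proved in Appendix~\ref{app:beta}.

\begin{lemma}\label{lem:beta}
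If the costs are convex and Assumption~\ref{as:sys} holds with
$\sigma(x)=\norm x^2$, then it also holds with $(\oa,\og^2)$ replaced by
$(2\oa,\,16\ua/\beta^2)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) We have $L\ge(N-1)/2$, $h\le1/\beta+1$ and $\beta\le1$. Hence
\[
r\ge\frac{L-h-3}{4}\ge\frac{N/2-5.5/\beta}{4}\ge\frac N{10}.
\]
It follows that $r>\sqrt{3g}$ and $\eta\le\eta_N\le0.9$. Apply
Theorem~\ref{thm:general} with $b=0$ and $\gamma=\gamma_*$. With
$\theta=\eta_N/(1-\eta_N)$, it gives
\[
J(\pop)\le(\gamma_*+\theta\og)^2\norm w^2
\le\big(\gamma_*^2+(2\theta+\theta^2)\og^2\big)\norm w^2 ,
\]
and $2\theta+\theta^2=\rho(N)$. Since $\eta_N\le0.9$, we have
$\rho(N)=\mathcal O(\eta_N)$.

(b) Take $\mu=\ua$ and $\hat\gamma^2=\min\{\og^2,16\ua/\beta^2\}$. By
Lemma~\ref{lem:beta}, Assumption~\ref{as:sys} holds with the constants
$(2\oa,\hat\gamma^2)$. In particular $\gamma_*\le\hat\gamma\le\og$. For these
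constants, $g\le16/\beta^2$ and $h=\lceil2/\beta\rceil$. Hence
$r\ge(N/2-6.5/\beta)/4\ge N/10$, so $r>\sqrt{3g}$ and $\eta\le\eta_N\le7/8$.
We conclude as in (a), with $\hat\gamma$ in place of $\og$.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

We prove Theorem~\ref{thm:lower} with two examples on one plant. Let $q\ge2$
and $a=1-1/q$. Write $x=(p,z)$ and $w=(w^p,w^z)$, and let
\[
p_{t+1}=ap_t+w^p_t,\qquad z_{t+1}=z_t+u_t+w^z_t .
\]
With $d_t=p_{t+1}-p_t$, expanding $(w_t^p)^2=(p_{t+1}-ap_t)^2$ gives
\begin{equation}
p_t^2+aq^2d_t^2=q^2(w^p_t)^2+qp_t^2-qp_{t+1}^2 . \label{eq:storage}
\end{equation}

Let $T=2NP$, and split time into $P$ periods of $2N$ steps. Each period has a
sign $\pm1$, and the family of costs is indexed by these signs. Let $\xi_t$ be
the sign of the period that contains $t$, with $\xi_{T+1}=1$. Let
$k_t\in[1,2N]$ be the place of $t$ within its period. For a target $y$, define
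\[
f_t(z,u;y)=\begin{cases}
|u|, & k_t<N,\\
|u|+|z-\xi_ty|/N, & N\le k_t<2N,\\
0, & k_t=2N.
\end{cases}
\]
Thus $z$ can be moved for free only at the last step of a period. At that
moment the preview does not yet reveal the next sign.

Both examples use the test disturbance $w_1=(1,0)$ and $w_t=(1/q,0)$ for
$t\ge2$. It gives $p_t=1$ for $t\ge2$ and $\norm w^2=1+(T-1)/q^2$. Draw the
signs independently and uniformly. Consider a period other than the first,
with sign $\xi$, and let $z^\circ$ be the value of $z$ at its first step. Then
$z^\circ$ is independent of $\xi$, so $\mathbb E|z^\circ-\xi|\ge1$. By the
triangle inequality, the sum of $f_t(z_t,u_t;1)$ over the period is at least
$|z^\circ-\xi|$. The same holds after scaling $z$ and $u$. So, for every
policy and every $\epsilon>0$,
\begin{equation}
\mathbb E\sum_{t=2}^Tf_t(\epsilon z_t,\epsilon u_t;1)\ge P-1. \label{eq:guess}
\end{equation}

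In both examples the minima $V_{s,e}$ are attained. Indeed, a bound on the
total cost bounds the states, and hence all inputs but the last. The last
stage cost is either coercive in the input or independent of it.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\begin{proof}
For $N\ge q$ and $\delta>0$, take the convex costs
\begin{equation}
c_t(x,u)=\max\Big\{\tfrac14\norm x^2,\ \big(|p|+\delta f_t(z,u;p)\big)^2\Big\}.
\label{eq:ex1}
\end{equation}
Here $\sigma(x)=\norm x^2$ and $\ua=\mu=1/4$.

We first bound the oracle cost, for any window $[s,e]$, initial state and
disturbance. Let $o_t=z_t-\xi_tp_t$, and choose $u_t$ so that $o_{t+1}=ao_t$.
If $k_t<2N$, then $u_t=\xi_td_t-o_t/q-w^z_t$. Since $N\ge q$, at every step
$f_t\le|d_t|+|w^z_t|+2|o_t|/q$. Put $\Lambda=1+4\delta^2/q^2$. The
Cauchy--Schwarz inequality and $a\ge1/2$ give
\[
(|p_t|+\delta f_t)^2\le
\Lambda\big(p_t^2+aq^2d_t^2+q^2(w^z_t)^2+4o_t^2\big).
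\]
The right side also bounds $\norm{x_t}^2/4\le(3p_t^2+2o_t^2)/4$, so it bounds
$c_t$. Sum over the window, using \eqref{eq:storage} and
$\sum_to_t^2\le qo_s^2\le2q\norm{x_s}^2$. This gives
\begin{equation}
V_{s,e}(x,w)\le9\Lambda q\norm x^2+\Lambda q^2\sum_{t=s}^e\norm{w_t}^2 .
\label{eq:ex1oracle}
\end{equation}

Under the test disturbance, $c_t\ge1+2\delta f_t$ for $t\ge2$. By
\eqref{eq:guess}, every policy has
\begin{equation}
\mathbb EJ\ge T-1+2\delta(P-1). \label{eq:ex1online}
\end{equation}
The ratio of the right side to $\norm w^2$ tends to $q^2(1+\delta/N)$ as
$P\to\infty$.

Now let $q=1/(40\beta)$, $\delta=q^2/(8N)$ and $\theta=q^2/(16N^2)\le1/16$.
Then $\Lambda=1+\theta$ and $\delta/N=2\theta$. By \eqref{eq:ex1oracle},
Assumption~\ref{as:sys} holds with $\oa=10q=\ua/\beta$ and
$\og^2=(1+\theta)q^2$. The limit above, divided by $\og^2$, is
\[
\frac{1+2\theta}{1+\theta}\ge1+\frac{q^2}{17N^2}>1+\frac{q^2}{18N^2}
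=1+\frac1{28800\,\beta^2N^2}.
\]
Take $P$ large. For each policy, some choice of signs costs at least the
average over the signs.
\end{proof}

\begin{remark}\label{rem:cr}
Take instead $q=2$ and $\delta=1$ in \eqref{eq:ex1}, so that the constants in
both assumptions do not depend on $N$. On the test disturbance the oracle
strategy above pays $1$ at every step. By \eqref{eq:ex1online}, the worst-case
competitive ratio of every policy is then at least $1+1/N$ as $T\to\infty$,
and its dynamic regret is $\Omega(T/N)$. The rate $1/N^2$ is thus specific to
the disturbance gain.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\begin{proof}
Let $q=2$, $\epsilon^2=1/(100N)$ and $\sigma(x)=p^2+\epsilon^2z^2$. Take the
convex costs
\[
c_t(x,u)=\max\Big\{\tfrac15\sigma(x),\
2p-1-\epsilon^2+\tfrac1{12}f_t(\epsilon z,\epsilon u;1)\Big\}.
\]
Then $\ua=1/5$ and $\mu=\epsilon^2/5=1/(500N)$.

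Let $\chi_t=1$ if $p_t\ge1/2$, and $\chi_t=0$ otherwise. On a window $[s,e]$,
let the oracle keep $\epsilon z_t=\xi_t\chi_t$ for $t>s$. For such $t$ we have
$\sigma(x_t)/5\le p_t^2$ and
\[
f_t\le\epsilon|w^z_t|+|\chi_{t+1}-\chi_t|+(1-\chi_t).
\]
The last two terms vanish if $\chi_t=\chi_{t+1}=1$. Otherwise their sum is at
most $2$, and $(p_t-1)^2+2d_t^2\ge1/6$. Also
$\epsilon|w_t^z|/12\le\epsilon^2+4(w_t^z)^2$. Therefore
\[
c_t\le p_t^2+2d_t^2+4(w^z_t)^2\qquad(t>s).
\]
At $t=s$ we have
$f_s\le\epsilon|w^z_s|+2+2\epsilon|z_s|\le\epsilon|w^z_s|+3+\epsilon^2z_s^2$.
Since $2p-3/4\le2p^2$, this gives $c_s\le\sigma(x_s)+p_s^2+4(w^z_s)^2$.
Summing with \eqref{eq:storage} shows that Assumption~\ref{as:sys} holds with
$\oa=3$ and $\og^2=4$.

Under the test disturbance, \eqref{eq:guess} gives
$\mathbb EJ\ge(T-1)(1-\epsilon^2)+(P-1)/12$. The ratio of the right side to
$\og^2\norm w^2$ tends to $1-\epsilon^2+1/(24N)>1+1/(32N)$. We conclude as in
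part (a).
\end{proof}

\section{Conclusion}

We studied online robust control of linear systems with convex costs of
quadratic growth, under an oracle bound that holds on all windows. Replanning
every $N/2$ steps brings the disturbance gain within $\mathcal O(1/N^2)$ of
the oracle gain. For the squared norm as state measure, $\beta\le1/80$ and
$N\ge80/\beta$, the worst-case relative excess is $\Theta(1/(\beta N)^2)$,
both for this policy and for the best online policy. We have not determined
the sharp constant, or the behavior of the policy for other replanning
intervals.

\appendices

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $w$, and write
\[
J=J(\pop),\qquad V(v)=V_{1,T}(x_1,v),\qquad G=b+\gamma^2\norm w^2,\qquad
H=\max\{J,\og^2\norm w^2\}.
\]
There is nothing to prove if $J\le G$. We assume from now on that $J>G$, so
that $H>0$.

Let $K=\lceil T/L\rceil$. We call $I_i=[t_i,t_{i+1})$ the $i$th block, and
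$t-t_i+1\in[1,L]$ the position of $t\in I_i$. For $t>T$ we set all costs,
inputs and disturbances to zero. Plan $i$, with states $x^i_t$ and inputs
$u^i_t$, is then defined on $I_i\cup I_{i+1}$. Let $C^i[s,s')$ be its cost on
$[s,s')$, and let $J_i=C^i[t_i,t_{i+1})$. Then $J=\sum_{i=1}^KJ_i$. For
$2\le i\le K$,
\begin{equation}
x^{i-1}_{t_i}=x^i_{t_i},\qquad C^{i-1}[t_i,t_{i+1})\le J_i. \label{eq:old}
\end{equation}
The inequality holds because plan $i-1$ is optimal, and its second half could
be replaced by the first half of plan $i$.

\subsection{Costates}

Each plan minimizes a sum of finite convex functions composed with affine
maps. For such functions the sum rule and the chain rule for subdifferentials
hold with equality \cite[Theorems 23.8 and 23.9]{rock}. Optimality therefore
gives vectors $\lambda^i_t$, with $\lambda^i_t=0$ for $t>e_i$, such that
\[
\big(\lambda^i_t-A^\top\lambda^i_{t+1},\ -B^\top\lambda^i_{t+1}\big)
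\in\partial c_t(x^i_t,u^i_t),\qquad t\in I_i\cup I_{i+1}.
\]
Let $(y,\hat u)$ be any trajectory of \eqref{eq:dyn} driven by a disturbance
$v$. Then
\[
A(y_t-x^i_t)+B(\hat u_t-u^i_t)=(y_{t+1}-x^i_{t+1})-(v_t-w_t).
\]
Summing the subgradient inequalities gives, for $t_i\le s\le s'\le t_{i+2}$,
\begin{equation}
\sum_{t=s}^{s'-1}c_t(y_t,\hat u_t)\ge C^i[s,s')
+\ip{\lambda^i_s}{y_s-x^i_s}-\ip{\lambda^i_{s'}}{y_{s'}-x^i_{s'}}
+\sum_{t=s}^{s'-1}\ip{\lambda^i_{t+1}}{v_t-w_t}. \label{eq:sub}
\end{equation}

For $t\in I_i$ with $2\le i\le K$, let $\Delta_t=\lambda^i_t-\lambda^{i-1}_t$.
Note that $\Delta_t=0$ for $t>T$. For a nonempty set of positions
$R\subseteq[1,L]$, define
\[
D(R)=\sum_{i=2}^K\sum_{k\in R}\norm{\Delta_{t_i+k-1}}^2,\qquad
\varphi(R)=\frac{D(R)}{16\og^2H},\qquad
\varepsilon(R)=\frac{\sqrt{D(R)/\mu}}{|R|}.
\]
Since $\og^2/\mu\le g$,
\begin{equation}
\varepsilon(R)\le4\sqrt{gH\varphi(R)}\,/\,|R|. \label{eq:eps}
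\end{equation}

\subsection{Joining the Costates}

Given a position $k$, put $\tau_1=1$, $\tau_i=t_i+k-1$ for $2\le i\le K$, and
$\tau_{K+1}=t_{K+1}$. Define $\nu^k_t=\lambda^i_{t+1}$ for
$t\in[\tau_i,\tau_{i+1})$. In each block after the first, $\nu^k$ follows the
old plan before position $k$, and the new plan from position $k$ on. Let
$\nu^R$ be the average of $\nu^k$ over $k\in R$.

\begin{lemma}\label{lem:join}
For every nonempty $R\subseteq[1,L]$ and every $v$,
\[
J+\ip{\nu^R}{v-w}\le V(v)+\varepsilon(R)\big(\sqrt J+\sqrt{V(v)}\big).
\]
\end{lemma}

\begin{proof}
Let $y$ be the state sequence of a trajectory that attains $V(v)$, and fix
$k\in R$. Apply \eqref{eq:sub} for plan $i$ on $[\tau_i,\tau_{i+1})$, and sum
over $i$. The two outer boundary terms vanish, because $y_1=x_1$ and
$\tau_{K+1}>T$. Hence
\begin{equation}
V(v)\ge\sum_{i=1}^KC^i[\tau_i,\tau_{i+1})+\ip{\nu^k}{v-w}
+\sum_{i=2}^K\Big(\ip{\lambda^i_{\tau_i}}{y_{\tau_i}-x^i_{\tau_i}}
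-\ip{\lambda^{i-1}_{\tau_i}}{y_{\tau_i}-x^{i-1}_{\tau_i}}\Big).
\label{eq:join}
\end{equation}
The first sum equals
$J+\sum_{i=2}^K\big(C^{i-1}[t_i,\tau_i)-C^i[t_i,\tau_i)\big)$.

Next apply \eqref{eq:sub} for plan $i$ on $[t_i,\tau_i)$, with plan $i-1$ as
the comparison trajectory. The two plans have the same disturbance and the
same state at $t_i$, so
\[
C^{i-1}[t_i,\tau_i)-C^i[t_i,\tau_i)\ge
-\ip{\lambda^i_{\tau_i}}{x^{i-1}_{\tau_i}-x^i_{\tau_i}}.
\]
Substituting this in \eqref{eq:join} gives
\[
V(v)\ge J+\ip{\nu^k}{v-w}
+\sum_{i=2}^K\ip{\Delta_{\tau_i}}{y_{\tau_i}-x^{i-1}_{\tau_i}}.
\]

Average over $k\in R$, noting that $y$ does not depend on $k$. In the
resulting double sum each time occurs at most once, and only times $t\le T$
contribute. Assumption~\ref{as:cost} and \eqref{eq:old} give
\[
\sum_{t\le T}\norm{y_t}^2\le\frac{V(v)}\mu,\qquad
\sum_{i=2}^K\ \sum_{t\in I_i,\,t\le T}\norm{x^{i-1}_t}^2\le\frac J\mu .
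\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{A First Bound on the Disagreement}

\begin{lemma}\label{lem:first}
$\varphi([h+1,L])\le3$.
\end{lemma}

\begin{proof}
Fix $i\ge2$ with $t_i+h\le T$. The other blocks contribute nothing to
$D([h+1,L])$. Let $j\in\{i-1,i\}$. By \eqref{eq:old}, plan $j$ costs at most
$J_i$ on $I_i$. So there is $s\in[t_i,t_i+h)$ with
$\ua\sigma(x^j_s)\le J_i/h$. Since $\beta h\ge1$, we get
$\oa\sigma(x^j_s)\le J_i$.

Apply \eqref{eq:sub} for plan $j$ on $[s,e_j+1)$ to a trajectory that attains
$V_{s,e_j}(x^j_s,v)$. Both boundary terms vanish and the cost of the plan is
nonnegative. With Assumption~\ref{as:sys}(ii), this gives
\[
\sum_{t=s}^{e_j}\ip{\lambda^j_{t+1}}{v_t-w_t}\le
J_i+\og^2\sum_{t=s}^{e_j}\norm{v_t}^2 .
\]
Take $v_t=\lambda^j_{t+1}/(2\og^2)$ and complete the square:
\begin{equation}
\sum_{t=s}^{e_j}\norm{\lambda^j_{t+1}-2\og^2w_t}^2\le
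4\og^2\Big(J_i+\og^2\sum_{t=s}^{e_j}\norm{w_t}^2\Big). \label{eq:apriori}
\end{equation}

Let $E_i=\sum_{t\in I_i}\norm{w_t}^2$. The last sum in \eqref{eq:apriori} is
at most $E_i$ for $j=i-1$, and at most $E_i+E_{i+1}$ for $j=i$. Suppose that
$t+1\le T$ lies in $I_i$ and has position at least $h+1$. Then $t\in[s,e_j]$
for both values of $j$, and $\Delta_{t+1}$ is the difference of the two
vectors $\lambda^j_{t+1}-2\og^2w_t$. Therefore
\[
D([h+1,L])\le8\og^2\sum_{i=2}^K\big(2J_i+\og^2(2E_i+E_{i+1})\big)
\le40\og^2H. \qedhere
\]
\end{proof}

\subsection{Improving the Bound}

For a nonempty interval $U=[k_1,k_2]$ and an integer $\ell\ge1$, write
$U^\ell=[k_1-\ell,k_2+\ell]$. The next lemma is the key step, and it is where
$J>G$ matters.

\begin{lemma}\label{lem:key}
If $U^\ell\subseteq[h+1,L]$, then
$\varphi(U)\le\sqrt{72\,g\,\varphi(U^\ell)}\,/\,\ell$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(U)$. Define a perturbation $d$ by
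$d_t=\Delta_{t+1}/(4\og^2)$ if $t+1$ lies in one of $I_2,\dots,I_K$ and has
its position in $U$, and by $d_t=0$ otherwise. Then $\og^2\norm d^2=\varphi H$.

Let $R_1=[k_1-\ell,k_1-1]$ and $R_2=[k_2+1,k_2+\ell]$. A time $t$ with
$d_t\neq0$ lies in the same block as $t+1$, at a position in $[k_1-1,k_2-1]$.
At such a time $\nu^{R_1}$ follows the new plan and $\nu^{R_2}$ follows the
old one. So $\nu^{R_1}_t-\nu^{R_2}_t=\Delta_{t+1}$, and
\[
\ip{\nu^{R_1}-\nu^{R_2}}{d}=D(U)/(4\og^2)=4\varphi H .
\]

Put $G_1=b+\gamma^2\norm{w+d}^2$, $G_2=b+\gamma^2\norm{w-d}^2$ and
$\varepsilon_j=\varepsilon(R_j)$. Apply Lemma~\ref{lem:join} to $(R_1,w+d)$
and to $(R_2,w-d)$. Bound $V$ by \eqref{eq:oracle}, and add the two
inequalities:
\begin{equation}
2J+4\varphi H\le G_1+G_2+(\varepsilon_1+\varepsilon_2)\sqrt J
+\varepsilon_1\sqrt{G_1}+\varepsilon_2\sqrt{G_2}. \label{eq:two}
\end{equation}
The parallelogram law, $G<J\le H$ and Lemma~\ref{lem:first} give
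\[
G_1+G_2=2G+2\gamma^2\norm d^2\le2J+2\varphi H\le8H .
\]
Let $\varepsilon=(\varepsilon_1^2+\varepsilon_2^2)^{1/2}$. By the
Cauchy--Schwarz inequality, \eqref{eq:two} implies
\[
2\varphi H\le\varepsilon\sqrt{2H}+\varepsilon\sqrt{8H}=3\varepsilon\sqrt{2H}.
\]
Finally, $R_1$ and $R_2$ are disjoint subsets of $U^\ell$ of size $\ell$. So
\eqref{eq:eps} gives $\varepsilon\le4\sqrt{gH\varphi(U^\ell)}/\ell$, and the
lemma follows.
\end{proof}

We iterate this estimate over nested intervals, in the way that Caccioppoli
inequalities are iterated in elliptic regularity theory \cite{giusti}.

\begin{lemma}\label{lem:iterate}
If $j\ge1$ and $U^j\subseteq[h+1,L]$, then $\varphi(U)\le1200\,g/j^2$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j\le20$ the claim follows from
Lemma~\ref{lem:first}, since $g\ge1$. For $j>20$, let $\ell=\lfloor j/2\rfloor$
and $j'=j-\ell<j$. Then $(U^\ell)^{j'}=U^j$, so the induction hypothesis gives
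$\varphi(U^\ell)\le1200g/j'^2$. Also $\ell j'\ge(j^2-1)/4\ge0.245j^2$. By
Lemma~\ref{lem:key},
\[
\varphi(U)\le\frac{\sqrt{72\cdot1200}\;g}{\ell j'}
\le\frac{294\,g}{0.245\,j^2}=\frac{1200\,g}{j^2}. \qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Lemma~\ref{lem:join} with $v=w$, together with \eqref{eq:oracle}, gives
$J-G\le\varepsilon(R)(\sqrt J+\sqrt G)$. That is,
$\sqrt J\le\sqrt G+\varepsilon(R)$ for every nonempty $R$. Since $h+4r\le L$,
we may make the following two choices in \eqref{eq:eps}.
\begin{itemize}
\item For $R=[h+1,h+4r]$, Lemma~\ref{lem:first} gives
$\varepsilon(R)\le\sqrt{3gH}/r$.
\item For $R=[h+r+1,h+3r]$, Lemma~\ref{lem:iterate} with $j=r$ gives
$\varepsilon(R)\le2\sqrt{1200}\,g\sqrt H/r^2\le70g\sqrt H/r^2$.
\end{itemize}
Hence $\sqrt J\le\sqrt G+\eta\sqrt H$. If $H=\og^2\norm w^2$, this implies the
claimed bound. If $H=J$, it gives
$\sqrt J\le\sqrt G+\frac{\eta}{1-\eta}\sqrt G$, and the claim follows from
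$G\le b+\og^2\norm w^2$. The last statement of the theorem is the case
$b=\oa\sigma(x_1)$, $\gamma=\og$. \qed

\section{Proof of Lemma~\ref{lem:beta}}\label{app:beta}

Fix a window $[s,e]$, and let $W_t(x)=V_{t,e}(x,0)$. This function is convex,
and $0\le W_t(x)\le\oa\norm x^2$. If $0\ne\lambda\in\partial W_t(x)$ and
$\theta>0$, then
\[
\theta\norm\lambda\le W_t\big(x+\theta\lambda/\norm\lambda\big)-W_t(x)
\le\oa(\norm x+\theta)^2 .
\]
Take $\theta=\norm x$, or let $\theta\to0$ if $x=0$. This shows that every
subgradient at $x$ satisfies $\norm\lambda\le4\oa\norm x$.

Now start from $y_s=x$ under a disturbance $v$. At each time $t$, apply the
first input $u_t$ of a solution that attains $W_t(y_t)$. Then
$c_e(y_e,u_e)=W_e(y_e)$. For $t<e$, the subgradient inequality at $y_{t+1}$
gives
\[
c_t(y_t,u_t)=W_t(y_t)-W_{t+1}(y_{t+1}-v_t)
\le W_t(y_t)-W_{t+1}(y_{t+1})+4\oa\norm{y_{t+1}}\norm{v_t}.
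\]
Let $C$ be the total cost on the window, and let $E=\sum_{t=s}^e\norm{v_t}^2$.
Since $\ua\sum_{t=s}^e\norm{y_t}^2\le C$, summation gives
\[
C\le\oa\norm x^2+4\oa\sqrt{CE/\ua}
\le\oa\norm x^2+\frac C2+\frac{8\oa^2}{\ua}E .
\]
Therefore $V_{s,e}(x,v)\le C\le2\oa\norm x^2+(16\ua/\beta^2)E$. \qed

\end{document}
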